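# Scale-Spaces with a Superposition Principle: Axiomatic Classification and Separable Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a PDE-CNN solve evolution equations that are linear over a semifield. Bellaard, Sakata, Smets and Duits showed that a semifield, given together with an integral and a Fourier transform, determines its scale-spaces. They proposed other semifields as a source of new PDEs.

In this article we find every order-preserving, stable scale-space that has a superposition principle. We assume no multiplication, associativity, kernel, Fourier transform, generator or grey-shift invariance.

There are exactly two families. The first is fractional diffusion after a relabelling of the grey values. The second dilates below one threshold, erodes above another, and leaves the grey values in between unchanged. The same two families are exactly the scale-spaces that obey Fubini's theorem.

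As an application we prove a nonlinear Herschel–Maxwell theorem. If a filter applied along columns and then along rows commutes with a single oblique rotation, then it is a quadratic member of one of the two families.

## 1 Introduction

PDE-based networks [1, 2] build their layers from solvers of evolution equations. In [1] the admissible equations are selected by scale-space axioms, the decisive one being linearity over a semifield $(R,\oplus,\otimes)$. Once the semifield, its integration and its Fourier transform are given, a one-parameter family of scale-spaces remains.

This leaves open which equations can occur at all. Only two non-isomorphic types of semifield appear in [1], and another algebra might produce another PDE. It is also unclear whether the algebra is a modelling choice or a consequence of what one wants from a layer.

We settle both questions for order-preserving scale-spaces. Written formally, the possible equations are

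$$
\partial_t\,\varphi(f)=-c\,(-\Delta)^{\alpha/2}\varphi(f),\qquad 0<\alpha\le2, \tag{1a}
$$

$$
\partial_t f=\nu(f)\,\|\nabla f\|^\alpha,\qquad \alpha\ge1. \tag{1b}
$$

Here $\varphi$ is strictly increasing. The coefficient $\nu$ is nonnegative below a threshold $p$, nonpositive above a threshold $q\ge p$, and zero in between. Section 4.2 defines the operators precisely.

### 1.1 Contributions

Our main result, Theorem 1, says that three properties of a monotone scale-space on $\mathbb R^n$ are equivalent:

- it satisfies $\Phi_t(f\oplus g)=\Phi_tf\oplus\Phi_tg$ for some continuous, monotone, commutative operation $\oplus$ with $u\oplus u$ strictly increasing;
- it obeys Fubini's theorem;
- it is the solution operator of (1a) or (1b).

So no semifield, and no weaker algebra with such an addition, yields a monotone scale-space outside (1). The list does contain equations that [1] does not reach, such as $\partial_tf=-\frac12\operatorname{sign}(f)\|\nabla f\|^2$.

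Theorem 2 classifies the monotone filters that are both separable and rotation equivariant. There the superposition principle, the semigroup and the scaling law are all conclusions. In particular, we derive the Gaussian scale-space without a linearity axiom.

### 1.2 Short Outline

Section 2 gives background and related work. Section 3 introduces nonlinear means. Section 4 states the axioms and the examples. Section 5 proves the classification, Section 6 applies it to separable layers, and Section 7 concludes.

## 2 Background

### 2.1 Quasilinearity & Separability

The linearity axiom of [1] has two consequences that make sense without a semifield. The first is that solutions can be combined by a pointwise operation, such as $+$, log-sum-exp or $\max$. The second is that filtering a function of two variables gives the same result in either order, which [1] includes in the definition of semifield integration. We take each of these, on its own, as a hypothesis.

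The second property is closely tied to computation. The Gaussian and the quadratic dilation are cheap because they can be evaluated one coordinate at a time, and they are nevertheless isotropic.

### 2.2 Related Work

**Linear Scale-Spaces.** Fractional diffusions are derived from linearity in [3, 4]. The survey [5] compares the classical axiomatics of the Gaussian, including Otsu's, which uses separability and isotropy of a convolution kernel. That argument goes back to Herschel and Maxwell; see also Kac [6]. Relabelled diffusions are due to Florack [7].

**Morphological Scale-Spaces.** Among dilations, separability and isotropy single out the quadratic kernel [8]. Kernel representations of max-preserving functionals belong to idempotent analysis [9], and Lemma 11 uses the usual compactness argument. Erosion towards a reference level is studied in [10, 11], and flat dilation with a level-dependent radius in [12]. We do not claim these operators as new. Our contribution is that they complete the list.

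**Other Scale-Space Theory.** The comparison principle as an axiom comes from [13], where a large class of PDEs satisfies it. Nonlinear superposition for particular classes of smooth PDEs goes back to [14].

**Means.** For two-point domains, Fubini's identity is Aczél's bisymmetry equation [15]. Its strictly monotone solutions are studied in [16–18], and its symmetric non-strict binary solutions in [19]. Rigidity theorems for law-invariant functionals appear in [20, 21]. Our functionals need not be strictly monotone, law invariant or additive on constants. The intersection argument in Lemma 6 is in the spirit of ultrafilter proofs of Arrow's theorem [22].

## 3 Theory of Means

Let $\mathcal C$ be the space of bounded uniformly continuous real functions on $\mathbb R^n$, $n\ge1$. Let $\mathcal U$ be the set of bounded upper semicontinuous (u.s.c.) functions. We write $\vee$ and $\wedge$ for maximum and minimum, and

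$$B_r=\{\|y\|\le r\},\qquad E_r=\{\|y\|\ge r\}.$$

### 3.1 Means & Semicontinuous Images

**Definition 1 (Mean).** A mean is a map $I:\mathcal C\to\mathbb R$ with the following properties.

- **(M1)** $f\le g$ implies $If\le Ig$, and $Ic=c$ for constants $c$.
- **(M2)** $I$ is uniformly continuous in the supremum norm on bounded subsets of $\mathcal C$.
- **(M3)** $If_k\to If$ whenever $f_k,f\in\mathcal C$ are uniformly bounded and $f_k\to f$ locally uniformly.

The *dual* mean is $I^\dagger f=-I(-f)$.

We write $I_yf(y)$ to indicate the variable. By (M2), $x\mapsto I_yF(x,y)$ is bounded and uniformly continuous whenever $F$ is. The definition is unaffected by increasing homeomorphisms of the grey values, so any open interval may replace $\mathbb R$, with images taking values in compact subintervals.

For $f\in\mathcal U$ we set $If=\inf\{Ig: g\in\mathcal C,\ g\ge f\}$.

**Lemma 1 (Extension).** *The extension satisfies (M1) and (M2). If $f_k,f\in\mathcal U$ are uniformly bounded and $\limsup f_k(y_k)\le f(y)$ whenever $y_k\to y$, then $\limsup If_k\le If$. In particular, $f_k\downarrow f$ implies $If_k\downarrow If$.*

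*Proof.* (M1) is clear. For (M2), note that if $f\le f'+\delta$ and $g\ge f'$, then $g+\delta\ge f$, and that $g$ may be truncated at $\sup f'$.

For the second claim, take $g\in\mathcal C$ with $g\ge f$, and let $\delta>0$ and $r>1$. By compactness, $f_k\le g+\delta$ on $B_r$ for large $k$. Hence $f_k\le g+\delta+C\eta_r$ everywhere, where $C$ is fixed and $\eta_r$ is a Lipschitz cutoff equal to $0$ on $B_{r-1}$ and $1$ on $E_r$. By (M3), the mean of the right side tends to $Ig$ as $\delta\to0$ and $r\to\infty$. ∎

It follows that $x\mapsto I_yF(x,y)$ is u.s.c. for bounded u.s.c. $F$. Every $f\in\mathcal U$ is the decreasing limit of the Lipschitz functions $\sup_z\,(f(z)-k\|\cdot-z\|)$, which obey the same bounds as $f$. Therefore all the identities that we assume on $\mathcal C$ below also hold on $\mathcal U$.

### 3.2 Superposition & Fubini

We say that a continuous nondecreasing function $P$ of several grey values *commutes with $I$* if

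$$I\big(P(f_1,\dots,f_k)\big)=P(If_1,\dots,If_k)$$

whenever $(f_1,\dots,f_k)$ takes values in the domain of $P$.

**Definition 2 (Superposition Law).** A *law* on a closed interval is a real-valued binary operation $\oplus$ that is continuous, nondecreasing and commutative, commutes with $I$, and has strictly increasing diagonal $D(u)=u\oplus u$. The mean has the *superposition property* if it has a law on $\mathbb R$.

**Definition 3 (Fubini Property).** The mean has the *Fubini property* if $I_xI_yF(x,y)=I_yI_xF(x,y)$ for all bounded uniformly continuous $F$ on $\mathbb R^n\times\mathbb R^n$.

Both properties pass to the dual mean.

If $\oplus$ is a law, then $D$ commutes with $I$, and $u\oplus v$ lies between $D(u)$ and $D(v)$. Hence $m(u,v)=D^{-1}(u\oplus v)$ is a law with $m(u,u)=u$. We call such a law *normalized*. It satisfies $u\wedge v\le m(u,v)\le u\vee v$. Since $m(f,g)=m(f\wedge g,f\vee g)$, we have

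$$
m(If,Ig)=m\big(I(f\wedge g),\,I(f\vee g)\big). \tag{2}
$$

### 3.3 Step Images

For a closed set $K$ and $a\le b$, let $\chi_K^{a,b}\in\mathcal U$ equal $b$ on $K$ and $a$ elsewhere. We put

$$h_K(a,b)=I\chi_K^{a,b}.$$

More generally, fix disjoint closed sets $K_1,\dots,K_k$. For $u_1,\dots,u_k\ge u_0$, let $P(u_0,\dots,u_k)$ be the mean of the image that equals $u_i$ on $K_i$ and $u_0$ elsewhere. We call $P$ a *step response*. By Lemma 1, step responses are nondecreasing and locally equicontinuous.

**Lemma 2 (Step Responses).** *Let $P$ be a step response, or a pointwise limit of step responses.*

a) *If $I$ has the Fubini property, then $P$ commutes with $I$.*

b) *If $m$ is a normalized law on $\mathbb R$, then $P(m(\mathbf u,\mathbf u'))=m(P(\mathbf u),P(\mathbf u'))$, where $m$ acts coordinatewise on the left.*

*Proof.* For a), apply Fubini to the u.s.c. function that equals $f_i(x)$ for $y\in K_i$ and $f_0(x)$ otherwise. For b), apply the law to two step images on the same sets. Pointwise limits are locally uniform by equicontinuity, so both identities pass to the limit. ∎

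We need one classical result on functional equations.

**Theorem A (Aczél [15]).** *Let $m:[a,b]^2\to[a,b]$ be continuous, symmetric and strictly increasing in each variable, with $m(u,u)=u$ and*

$$m(m(u_1,u_2),m(u_3,u_4))=m(m(u_1,u_3),m(u_2,u_4)).$$

*Then $\varphi(m(u,v))=\frac12(\varphi(u)+\varphi(v))$ for some increasing homeomorphism $\varphi:[a,b]\to[0,1]$.*

## 4 Monotone Scale-Spaces

### 4.1 Axioms

We keep the semigroup and symmetry axioms of [1], and replace semifield linearity by order and stability.

**Definition 4 (Monotone Scale-Space).** A family $\Phi_t:\mathcal C\to\mathcal C$, $t\ge0$, is a monotone scale-space with scaling power $\alpha>0$ if it satisfies:

1. **Order and Stability:** $If:=(\Phi_1f)(0)$ is a mean.
2. **Semigroup:** $\Phi_t\Phi_s=\Phi_{t+s}$ and $\Phi_0=\mathrm{id}$.
3. **Scaling Equivariance:** $\Phi_t\mathcal S_s=\mathcal S_s\Phi_{t/s^\alpha}$, where $(\mathcal S_sf)(x)=f(x/s)$.
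4. **Euclidean Equivariance:** $\Phi_t$ commutes with translations, rotations and reflections.

With $\gamma=1/\alpha$, Axioms 3 and 4 give

$$(\Phi_tf)(x)=I_y\,f(x+t^\gamma y).$$

This formula extends the semigroup to $\mathcal U$. It also shows that a law for $I$ satisfies $\Phi_t(f\oplus g)=\Phi_tf\oplus\Phi_tg$ for all $t$. The dual family $f\mapsto-\Phi_t(-f)$ is again a monotone scale-space.

### 4.2 Examples

**Definition 5 (Relabelled Diffusion).** Let $0<\alpha\le2$ and $c>0$. Let $\mu$ be the probability measure with Fourier transform $e^{-c\|\omega\|^\alpha}$, and let $\varphi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. We set

$$(\Phi_tf)(x)=\varphi^{-1}\Big(\int\varphi\big(f(x+t^\gamma y)\big)\,d\mu(y)\Big).$$

**Definition 6 (Graded Dilation).** Let $-\infty<p\le\infty$. A graded dilation $\Phi_t^+$ below $p$ acts on images $f\le p$ as follows.

a) If $\alpha>1$, let $1/\alpha+1/\beta=1$, and let $\psi$ be a continuous strictly increasing real function on $\{u\in\mathbb R:u\le p\}$. Then

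$$\psi\big((\Phi_t^+f)(x)\big)=\sup_y\Big[\psi(f(y))-\frac t\beta\Big(\frac{\|x-y\|}{t}\Big)^\beta\Big].$$

b) If $\alpha=1$, let $\nu:(-\infty,p)\to(0,\infty)$ be nonincreasing and left-continuous. Then $\Phi_t^+f\le p$ is determined by

$$\{\Phi_t^+f\ge\ell\}=\{f\ge\ell\}+B_{t\nu(\ell)}\qquad(\ell<p).$$

A graded erosion $\Phi_t^-$ above $q$ is the dual of a graded dilation below $-q$.

**Definition 7 (Two-Sided Morphology).** Let $-\infty\le p\le q\le\infty$. Take a graded dilation below $p$ and a graded erosion above $q$, with the same $\alpha$. We set

$$
(\Phi_tf)(x)=\begin{cases}
\Phi_t^+(f\wedge p)(x)&\text{if } f(x)<p,\\
f(x)&\text{if } p\le f(x)\le q,\\
\Phi_t^-(f\vee q)(x)&\text{if } f(x)>q.
\end{cases}
$$

Empty cases are omitted. The choice $p=-\infty$, $q=\infty$ gives the identity, which we allow for every $\alpha>0$.

**Proposition 1.** *Relabelled diffusions and two-sided morphologies are monotone scale-spaces with the superposition property and the Fubini property.*

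*Proof.* For diffusions, everything follows from the linear case, because $\varphi$ and $\varphi^{-1}$ are uniformly continuous on compact intervals. A law is $\varphi^{-1}(\frac12(\varphi(u)+\varphi(v)))$.

A graded dilation is either conjugate to the usual $\alpha$-dilation, or a flat dilation on each level set. So it is an equivariant monotone semigroup that fixes constants and commutes with $\vee$. Its Fubini property is an interchange of two suprema.

For images with given bounds, its value at $0$ depends only on a fixed ball, so (M3) follows from (M2). In case a), (M2) follows from local uniform continuity of $\psi$ and $\psi^{-1}$. In case b), $f\le g+\delta$ implies $\Phi_t^+f\le\Phi_t^+g+\delta$, because $\nu(\ell-\delta)\ge\nu(\ell)$.

Finally, split a grey value $u$ into $u\wedge p$, $\operatorname{median}(p,u,q)$ and $u\vee q$, omitting infinite entries. These determine $u$, and a two-sided morphology acts on them by $\Phi_t^+$, the identity and $\Phi_t^-$. This gives the axioms and the Fubini property. The operation $\operatorname{median}(u,v,p)$ acts as $\vee$ on the first entry and as $\wedge$ on the other two, so it is a law. ∎

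## 5 Consequences

We first study what a monotone scale-space does to a single bright or dark point. Under either of our hypotheses, the answer is described by two thresholds $p$ and $q$. Their order decides whether the scale-space is a diffusion or a morphology.

### 5.1 Response to a Spike

**Lemma 3 (Spikes).** *For every monotone scale-space there are continuous nondecreasing functions $U:\mathbb R\to(-\infty,\infty]$ and $L:\mathbb R\to[-\infty,\infty)$, with $L(v)\le v\le U(v)$, such that for $a\le b$*

$$
\max_y h_{\{y\}}(a,b)=h_{\{0\}}(a,b)=b\wedge U(a),\qquad
\lim_{r\downarrow0}h_{E_r}(a,b)=a\vee L(b). \tag{3}
$$

*Every $f\in\mathcal U$ with $a\le f\le b$ satisfies*

$$
f(0)\wedge U(a)\le If\le f(0)\vee L(b). \tag{4}
$$

*Proof.* Fix $a$ and write $\theta_y(b)=h_{\{y\}}(a,b)$. By Lemma 1, this is u.s.c. in $y$ and tends to $a$ at infinity. So it has a maximum $c\in[a,b]$, attained at some $y_0$. Note that

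$$(\Phi_t\chi_{\{0\}}^{a,b})(x)=\theta_{-x/t^\gamma}(b).$$

Put $g_t(y)=(\Phi_t\chi_{\{0\}}^{a,b})(y-(1+t)^\gamma y_0)$. The identity $\Phi_1\Phi_t=\Phi_{1+t}$ gives $Ig_t=\theta_{y_0}(b)=c$. As $t\downarrow0$, the upper limit of $g_t$ in the sense of Lemma 1 is at most $\chi_{\{y_0\}}^{a,c}$. Hence $\theta_{y_0}(c)=c$, and by reflection $\theta_{-y_0}(c)=c$.

It follows that $\Phi_1\chi_{\{0\}}^{a,c}\ge\chi_{\{y_0\}}^{a,c}$, and therefore

$$c\ge\theta_0(b)\ge\theta_0(c)=(\Phi_2\chi_{\{0\}}^{a,c})(0)\ge\theta_{y_0}(c)=c.$$

Thus $\theta_0(b)=c$ and $\theta_0\circ\theta_0=\theta_0$. A continuous nondecreasing idempotent map of $[a,\infty)$ that fixes $a$ has the form $b\mapsto b\wedge U(a)$. Continuity and monotonicity of $U$ follow from those of $h_{\{0\}}$.

Apply this to the dual scale-space and set $L(b)=-U^\dagger(-b)$. We obtain

$$\sup\{If: f\in\mathcal C,\ f\le b,\ f(0)\le a\}=a\vee L(b).$$

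Each $\chi_{E_r}^{a,b}$ lies below such an $f$. Conversely, for $\delta>0$, each such $f$ lies below $\chi_{E_r}^{a,b}+\delta$ when $r$ is small. This proves (3).

The lower bound in (4) follows from $f\ge\chi_{\{0\}}^{a,f(0)}$. The upper bound follows from the last display by decreasing approximation. ∎

### 5.2 The Two Thresholds

From here through Section 5.4 we assume one of the following.

- **Case S:** $I$ has a normalized law $m$ on $\mathbb R$.
- **Case F:** $I$ has the Fubini property.

By (3), Lemma 2 applies to the function $u\vee L(v)$ on $\{u\le v\}$. This gives

$$
\text{Case S:}\qquad m\big(u\vee L(v),\,u'\vee L(v')\big)=m(u,u')\vee L(m(v,v')), \tag{5}
$$

$$
\text{Case F:}\qquad I\big(f\vee L(g)\big)=If\vee L(Ig), \tag{6}
$$

for $u\le v$, $u'\le v'$, and $f\le g$ in $\mathcal U$.

**Lemma 4 (Thresholds).** *There are $p,q\in[-\infty,\infty]$ with $L(v)=v\wedge p$ and $U(v)=v\vee q$. Consequently,*

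$$
f(0)\wedge q\le If\le f(0)\vee p\qquad(f\in\mathcal U). \tag{7}
$$

*Proof.* By duality we only treat $L$. It suffices to show that $L$ is locally constant on the open set $\{v:L(v)<v\}$. Indeed, continuity then prevents a component of this set from having a finite right endpoint. So the set has the form $(p,\infty)$, possibly empty, and $L=p$ on it.

Suppose that $L$ is not locally constant there. Then there are $v_0<v_1$ such that $\ell_i=L(v_i)$ satisfy

$$-\infty<\ell_0<\ell_1<v_0.$$

*Step 1: a maximum identity.* Let $R>0$. Let $f_1\in\mathcal C$ take values in $[\ell_0,\ell_1]$ and equal $\ell_1$ on $E_R$, and let $f_2=\chi_{E_R}^{\ell_0,v_1}$. We claim that

$$
I(f_1\vee f_2)=If_1\vee If_2. \tag{8}
$$

In Case S, take $v,v'\in[v_0,v_1]$ in (5). The choice $u=u'=\ell_0$ gives $m(L(v),L(v'))=L(m(v,v'))$. The choice $u=L(v')$, $u'=L(v)$ then gives $L(v)\vee L(v')=m(L(v),L(v'))$. So $m=\vee$ on $[\ell_0,\ell_1]^2$. By (4), the means of $f_1$, $f_2$, $f_1\wedge f_2$ and $f_1\vee f_2$ all lie in $[\ell_0,\ell_1]$. Now (2) gives (8).

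In Case F, put $g(y)=\max\{v\in[v_0,v_1]:L(v)=f_1(y)\}$. This function is u.s.c., with $L(g)=f_1$ and $g\ge f_2$. Equation (6) with $f=\ell_0$ gives $If_1=L(Ig)$. With $f=f_2$ it then gives (8).

*Step 2: a local bound.* Fix $\ell\in(\ell_0,\ell_1)$, and choose $R$ so large that $If_2\le\ell$. Since $L(\ell_1)\le L(v_0)=\ell_0$, inequality (4) gives $If_1\le f_1(0)$.

Let $f\in\mathcal C$ satisfy $\ell\le f\le v_1$, and $f\le\ell_1$ on $B_R$. Choose $f_1\ge f\wedge\ell_1$ as in Step 1, with $f_1(0)=f(0)$. Then $f\le f_1\vee f_2$, and (8) gives $If\le f(0)$.

*Step 3: a barrier.* Choose $w\in\mathcal C$ with $\ell\le w\le v_1$ and

$$w(0)=\ell,\qquad w\le\ell_1\text{ on }B_2,\qquad w\ge\ell_1\text{ on }E_1,\qquad w=v_1\text{ on }E_3.$$

Let $t^\gamma R\le1$. On $B_1$, Step 2 gives $\Phi_tw\le w$. On $E_1$, inequality (4) gives $\Phi_tw\le w\vee\ell_1=w$. By the semigroup property, $\Phi_tw\le w$ for all $t$. However, by (3),

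$$(\Phi_tw)(0)\ge h_{E_{3/t^\gamma}}(\ell,v_1)\longrightarrow\ell_1>w(0)\qquad(t\to\infty).$$

This is a contradiction. Finally, (7) follows from (4). ∎

Passing to the dual scale-space replaces $(p,q)$ by $(-q,-p)$.

### 5.3 The Diffusive Case

In this subsection we assume $q<p$ and put $J=(q,p)$. On $J$ both $L$ and $U$ are the identity, so a single point has no influence there. When $a$ and $b$ are fixed, we abbreviate $h_K(a,b)$ to $h_K$.

**Lemma 5 (Small Sets).** *Let $a<b$ and $\varepsilon>0$.*

a) *If $a\in J$, then $h_{y+B_r}\to a$ for every $y$, and $h_{E_{1/r}}\to a$, as $r\downarrow0$. Hence finitely many closed sets with $h_K<a+\varepsilon$ cover $\mathbb R^n$.*

b) *If $b\in J$, then there are finitely many closed sets with $h_K>b-\varepsilon$ whose intersection is empty.*

c) *A normalized law $m$ on $[a,b]$ satisfies $m(a,b)<b$ if $a\in J$, and $m(a,b)>a$ if $b\in J$.*

*Proof.* Part a) follows from (3), Lemma 1 and compactness.

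For b), apply a) to the dual. This gives a finite cover by closed sets $K_i$, and functions $f_i\in\mathcal C$ with $f_i\le b$, $f_i\le a$ on $K_i$, and $If_i>b-\varepsilon$. For $\delta>0$, the sets $Y_i=\{f_i\ge a+\delta\}$ have empty intersection, and $f_i\le\chi_{Y_i}^{a,b}+\delta$. By (M2) they work for small $\delta$.

For c), if $m(a,b)=b$, then applying the law to two step images gives $h_{A\cup B}=m(h_A,h_B)\le h_A\vee h_B$. This contradicts a). If $m(a,b)=a$, then $h_{A\cap B}=m(h_A,h_B)\ge h_A\wedge h_B$, which contradicts b). ∎

For $a<b$ in $J$, we call a closed set $K$ *null for $(a,b)$* if $h_K(a,b)=a$.

**Lemma 6 (Null Sets).** *The union of two null sets is null.*

*Proof.* Let $A$ and $B$ be null. In Case S, equation (2) gives $a=m(a,h_{A\cup B})$, and Lemma 5c) forces $h_{A\cup B}=a$.

In Case F, the map $H(v)=h_{A\cup B}(a,v)$ commutes with $I$. Suppose that $H(b)>a$. For closed sets $Y,Z$, let $F$ equal $b$ on $(A\times Y)\cup(B\times Z)$ and $a$ elsewhere.

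Since $A$ and $B$ are null, $I_xF(x,y)$ equals $H(b)$ on $Y\cap Z$ and $a$ elsewhere. On the other hand, $I_yF(x,y)\ge h_Y\wedge h_Z$ for $x\in A\cup B$. Therefore

$$H(h_{Y\cap Z})=I_yI_xF=I_xI_yF\ge H(h_Y)\wedge H(h_Z).$$

So the closed sets $Y$ with $H(h_Y)>a$ are stable under finite intersections. By Lemma 5b) and continuity of $H$, they include the empty set. This is impossible, since $H(a)=a$. ∎

**Lemma 7 (No Flat Pieces).** *Let $[a,b]\subset J$. A continuous nondecreasing map $e:[a,b]\to\mathbb R$ that commutes with $I$ is constant or strictly increasing.*

*Proof.* Otherwise $e$ has a maximal interval of constancy $[u,v]\ne[a,b]$ with $u<v$. By duality we may assume $v<b$.

Let $K$ be closed with $h_K(u,b)\le v$. Since $e\circ\chi_K^{v,b}=e\circ\chi_K^{u,b}$, we have

$$e(h_K(v,b))=e(h_K(u,b))=e(v).$$

By maximality, $K$ is null for $(v,b)$. By Lemma 5a), finitely many such sets cover $\mathbb R^n$. Lemma 6 then gives $b=h_{\mathbb R^n}(v,b)=v$, a contradiction. ∎

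**Lemma 8 (A Strict Law).** *Every interval $[a,b]\subset J$ with $a<b$ carries a normalized law. Every such law is strictly increasing in each variable.*

*Proof.* Existence only needs proof in Case F. By (3), some $E_r$ is not null. It is covered by finitely many closed half-spaces that avoid the origin. By Lemma 6, one of these, say $K$, is not null.

Let $u\oplus v$ be the mean of the image that equals $u$ on $K$, $v$ on $-K$, and $a$ elsewhere. This operation is commutative by reflection invariance, and it commutes with $I$ by Lemma 2. Its diagonal is not constant, so it is strictly increasing by Lemma 7. Thus $\oplus$ is a law, which we normalize.

For any normalized law $m$ and any $c\in[a,b]$, the map $m(c,\cdot)$ commutes with $I$. By Lemma 5c) it is not constant, so Lemma 7 applies. ∎

The law was not assumed to be associative. The next proof obtains the identity needed for Theorem A from the image domain.

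**Lemma 9 (Local Linearity).** *For $[a,b]\subset J$ with $a<b$, there are a continuous strictly increasing function $\varphi$ on $[a,b]$ and a Borel probability measure $\mu$ such that*

$$
\varphi(If)=\int\varphi(f)\,d\mu\qquad(f\in\mathcal U,\ a\le f\le b). \tag{9}
$$

*Proof.* Let $m$ be given by Lemma 8, and put $e=m(a,\cdot)$. By (2), $e(h_{A\cup B})\le h_A\vee h_B$. Since $e$ is strictly increasing and fixes $a$, we have $h_{A\cup B}\to a$ whenever $h_A,h_B\to a$.

Call a point *essential* if no closed ball of positive radius centred at it is null. Suppose that there were only finitely many essential points. Then $\mathbb R^n$ would be the union of $E_{1/r}$, the balls of radius $r$ about those points, and a compact set without essential points. The compact set is null by Lemma 6. Letting $r\downarrow0$ and using Lemma 5a), we would get $b=h_{\mathbb R^n}=a$.

So there are four disjoint closed balls $A_1,\dots,A_4$ that are not null. Put $b'=\min_ih_{A_i}>a$. Given $u_1,\dots,u_4\in[a,b']$, continuity provides $b_i\in[a,b]$ such that $f_i=\chi_{A_i}^{a,b_i}$ has mean $u_i$. The image

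$$m(m(f_1,f_2),m(f_3,f_4))$$

equals $e(e(b_i))$ on $A_i$ and $a$ elsewhere. It is therefore unchanged when $f_2$ and $f_3$ are exchanged. Applying $I$, we see that $m$ satisfies the hypotheses of Theorem A on $[a,b']$. Let $\varphi_0:[a,b']\to[0,1]$ be the resulting homeomorphism.

The functional $g\mapsto\varphi_0(I(\varphi_0^{-1}\circ g))$ on $\{g\in\mathcal C:0\le g\le1\}$ is monotone and continuous, and it preserves midpoints and constants. Hence it extends to a positive linear functional on $\mathcal C$. By (M3) and Dini's theorem, this functional is continuous along sequences that decrease to zero. By the Daniell–Stone theorem it is integration against a Borel probability measure $\mu$.

Finally, $e(u)<u$ for $u>a$, so some iterate $e^k$ maps $[a,b]$ into $[a,b']$. This iterate is strictly increasing and commutes with $I$. Thus $\varphi=\varphi_0\circ e^k$ satisfies (9) on $\mathcal C$, and by monotone convergence on $\mathcal U$. ∎

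**Proposition 2.** *If $q<p$, then $\Phi_t$ is a relabelled diffusion.*

*Proof.* By the axioms, the measure in (9) is $O(n)$-invariant and satisfies

$$\hat\mu(t^\gamma\omega)\,\hat\mu(s^\gamma\omega)=\hat\mu((t+s)^\gamma\omega).$$

Since $\hat\mu$ is real, radial and continuous, $\hat\mu(\omega)=e^{-c\|\omega\|^\alpha}$ for some $c\ge0$. The value $c=0$ would give $If=f(0)$, contrary to $U(a)=a$. For $c>0$, this function is a characteristic function only if $\alpha\le2$. In that case $\mu$ is a scale mixture of Gaussians and has a positive density [23].

Half-spaces through the origin have mass $\frac12$. So if we enlarge $[a,b]$, the old and new functions $\varphi$ define the same midpoints on $[a,b]$. They therefore differ by an affine map, and the two measures agree. Hence a single pair $(\varphi,\mu)$ satisfies (9) on every compact subinterval of $J$.

It remains to show that $J=\mathbb R$. By duality it suffices to exclude $p<\infty$. Suppose that $p<\infty$, and fix $a\in J$. For $a<v<p$ and $r>0$,

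$$\varphi(h_{B_r}(a,v))=\mu(B_r)\varphi(v)+(1-\mu(B_r))\varphi(a).$$

For small $r$ we have $h_{B_r}(a,p)<p$ by Lemma 5a), so the left side stays bounded as $v\uparrow p$. Thus $\varphi$ has a finite limit at $p$. Since $\mu(B_r)<1$, the same formula now shows that $h_{B_r}(a,p)<p$ for *every* $r$.

Next we find a map $e$ on $[a,\infty)$ that commutes with $I$, is strictly increasing on $[a,p]$, and is constant on $[p,\infty)$.

- In Case F, take $e=L$ and use (6) with $f=a$.
- In Case S, take $e=m(a,\cdot)$. It is strictly increasing on $[a,p]$ by Lemma 8. Equation (5) gives $e(v\wedge p)=e(v)\wedge p$, and $e(p)<p$ by Lemma 5c). So $e(v)=e(p)$ for $v\ge p$.

By (M3), $h_{B_r}(a,p+1)>p$ for large $r$. Then

$$e(p)=e\big(h_{B_r}(a,p+1)\big)=e\big(h_{B_r}(a,p)\big)<e(p),$$

which is a contradiction. ∎

### 5.4 The Morphological Case

In this subsection we assume $p\le q$. By (7), we have $If=f(0)$ when $p\le f(0)\le q$. We also have $If\le p$ when $f(0)<p$, and $If\ge q$ when $f(0)>q$. By duality it is therefore enough to determine $If\wedge p$, and we may assume $p>-\infty$.

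**Lemma 10 (Maxima Are Preserved).** *For $f,g\in\mathcal U$ we have $I(f\vee g)\wedge p=(If\vee Ig)\wedge p$.*

*Proof.* For real $a\le u,v\le p$, let $P_r(u,v)$ be the mean of the image that equals $u$ at the origin, $v$ on $E_r$, and $a$ elsewhere. By (7),

$$u\vee h_{E_r}(a,v)\le P_r(u,v)\le u\vee v.$$

By (3), $P_r(u,v)\to u\vee v$ as $r\downarrow0$. Since $a$ is arbitrary, Lemma 2 applies to $\vee$ on grey values at most $p$.

In Case F, this gives $I(f\vee g)=If\vee Ig$ for $f,g\le p$. Equation (6) with a low constant as first argument gives $I(f\wedge p)=If\wedge p$, and the claim follows.

In Case S, it gives $m(u\vee v,v\vee u)=m(u,v)\vee m(v,u)$. So $m=\vee$ on grey values at most $p$. If $f(0)\vee g(0)<p$, then all four means in (2) are at most $p$, and (2) is the claim. Otherwise both sides of the claim equal $p$, by (7). ∎

**Lemma 11 (Reach).** *For real $\ell\le p$ and $v\ge\ell$ there is a finite $\rho(\ell,v)\ge0$ such that, for $f\in\mathcal U$,*

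$$
If\ge\ell\iff\text{some }y\text{ satisfies }f(y)\ge\ell\text{ and }\|y\|\le\rho(\ell,f(y)). \tag{10}
$$

*The function $\rho$ is u.s.c., nonincreasing in $\ell$ and nondecreasing in $v$, and $\rho(\ell,v)=\rho(\ell,v\wedge p)$. For $\ell<v\le p$ it is positive, and for $s,t>0$*

$$
(t+s)^\gamma\rho(\ell,v)=\max_{\ell\le w\le v}\big[t^\gamma\rho(\ell,w)+s^\gamma\rho(w,v)\big]. \tag{11}
$$

*Proof.* Consider the set $\{y:h_{\{y\}}(a,v)\ge\ell\}$, where $a<\ell$. By Lemma 10 it does not depend on $a$. It is compact and $O(n)$-invariant, and it contains $0$ by (7). It is star-shaped, because (7) gives $\Phi_{t+s}f\ge\Phi_tf\wedge q$, which we apply to $f=\chi_{\{0\}}^{a,v}$. So it is a ball, and we call its radius $\rho(\ell,v)$. Monotonicity is clear, and semicontinuity follows from Lemma 1.

The implication from right to left in (10) follows from (M1). Conversely, let $If\ge\ell$ and take $a<\ell\wedge\inf f$. Let $f_K$ equal $f$ on a closed set $K$ and $a$ elsewhere. Since $If_{E_r}<\ell$ for large $r$, Lemma 10 gives a closed cube $Q$ with $If_Q\ge\ell$. Repeated bisection gives nested cubes with this property that shrink to a point $y$. Lemma 1 yields $h_{\{y\}}(a,f(y))\ge\ell$, which proves (10).

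If $\ell<v\le p$ and $a<\ell$, then $h_{E_r}(a,v)>\ell$ for small $r$, by (3). Hence $\rho(\ell,v)\ge r>0$ by (10).

Now let $g=\Phi_s\chi_{\{0\}}^{a,v}$ with $a<\ell$. For $\ell\le w\le v\wedge p$, the set $\{g\ge w\}$ is the ball of radius $s^\gamma\rho(w,v)$. By the semigroup property, $\{\Phi_tg\ge\ell\}$ is the ball of radius $(t+s)^\gamma\rho(\ell,v)$. By (10), it is also the union of the balls with centre $z$ and radius $t^\gamma\rho(\ell,g(z))$, over all $z$ with $g(z)\ge\ell$. For $v\le p$ this is (11).

For $v>p$ we have $g(0)\le v$, and $g(z)\le p$ for $z\ne0$ by (7). The same union then gives

$$(t+s)^\gamma\rho(\ell,v)\le\max\big\{t^\gamma\rho(\ell,v),\ t^\gamma\rho(\ell,p)+s^\gamma\rho(\ell,v)\big\}.$$

If $\rho(\ell,v)>0$, the first entry is too small, so the bound holds with the second. Letting $s\downarrow0$ gives $\rho(\ell,v)\le\rho(\ell,p)$, and equality follows by monotonicity. ∎

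**Proposition 3.** *If $p\le q$, then $\Phi_t$ is a two-sided morphology.*

*Proof.* We solve (11) for $\ell<v\le p$.

*The case $\alpha<1$.* Taking $s=t=1$ gives $2^\gamma\rho(\ell,v)\le2\rho(\ell,v)$, which contradicts positivity. So $p=-\infty$. Dually $q=\infty$, and $\Phi_t$ is the identity.

*The case $\alpha>1$.* Put $d=\rho^\beta$, where $1/\alpha+1/\beta=1$. Hölder's inequality says that

$$t^\gamma A+(1-t)^\gamma B\le(A^\beta+B^\beta)^{1/\beta},$$

with equality exactly when $(A^\beta,B^\beta)$ is proportional to $(t,1-t)$. Optimizing over $t$ in (11), with $s=1-t$ and $w$ fixed, gives

$$d(\ell,w)+d(w,v)\le d(\ell,v).$$

A maximizer $w_t$ in (11) must give equality in both inequalities. Hence

$$d(\ell,w_t)=t\,d(\ell,v),\qquad d(w_t,v)=(1-t)\,d(\ell,v)\qquad(0<t<1).$$

Given $w\in[\ell,v]$, let $\tau=\sup\{t:w_t\le w\}$, with $\tau=0$ if this set is empty. Monotonicity gives $d(\ell,w)\ge\tau\,d(\ell,v)$ and $d(w,v)\ge(1-\tau)\,d(\ell,v)$.

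So $d$ is additive, and $d(\ell,v)=\beta(\psi(v)-\psi(\ell))$ for a strictly increasing function $\psi$. The points $w_t$ show that $\psi$ takes all intermediate values, so it is continuous. Now (10) reads

$$\psi(If\wedge p)=\sup_y\Big[\psi(f(y)\wedge p)-\frac{\|y\|^\beta}{\beta}\Big],$$

which is Definition 6a).

*The case $\alpha=1$.* Put $\nu(w)=\rho(w,w)$. By (11) and monotonicity, some $w\in[\ell,v]$ satisfies $\rho(\ell,w)=\rho(w,v)=\rho(\ell,v)$. Passing repeatedly to the shorter subinterval and using semicontinuity, we obtain

$$\rho(\ell,v)=\max_{\ell\le w\le v}\nu(w).$$

We claim that $\nu(\ell)\ge\nu(v)$. Take $\|y\|=\nu(v)$ and $a<\ell$, and put $\theta(u)=h_{\{y\}}(a,u)$. This function is continuous, satisfies $\theta(u)\le u$, and fixes $a$ and $v$. So $\theta(u)=\ell$ for some $u\in[\ell,v]$.

Then $\|y\|\le\rho(\ell,u)=\nu(w)$ for some $w\in[\ell,u]$. It follows that $w\le\theta(w)\le\theta(u)=\ell$. Thus $w=\ell$, which proves the claim.

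So $\nu$ is nonincreasing and $\rho(\ell,v)=\nu(\ell)>0$. Being u.s.c., $\nu$ is left-continuous. Now (10) is Definition 6b). ∎

### 5.5 The Classification

**Theorem 1 (Classification).** *For a monotone scale-space on $\mathbb R^n$, $n\ge1$, with any scaling power $\alpha>0$, the following are equivalent.*

1. *It has the superposition property.*
2. *It has the Fubini property.*
3. *It is a relabelled diffusion or a two-sided morphology.*

*Proof.* Proposition 1 shows that 3 implies 1 and 2. Under 1 or 2, Lemma 4 provides $p$ and $q$, and Proposition 2 or Proposition 3 gives 3. ∎

*Remark 1 (Recovering the semifields).* Suppose that such a scale-space also commutes with grey shifts $f\mapsto f+c$. Then $p$ and $q$ are infinite. In the morphological case $\rho$ is shift invariant, so $\psi$ is affine or $\nu$ is constant. In the diffusive case the $\varphi$-midpoint commutes with shifts, which forces $\varphi$ to be an affine function of $u$ or of some $e^{\lambda u}$ [24]. Apart from the identity, only the linear, logarithmic and tropical scale-spaces remain. The root scale-spaces of [1] are the logarithmic ones in another grey coordinate.

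*Remark 2 (Curvature motion).* For $n\ge2$, level-set mean curvature motion satisfies Definition 4, by the comparison and stability theorems for viscosity solutions [13, 25]. It fixes every image that depends on a single coordinate, and in our list only the identity does so. Hence it has no superposition law. In [1] it is set aside on the grounds that the median is not associative. Theorem 1 excludes every other candidate law as well.

*Remark 3 (Stability is needed).* The theorem is false without (M2). Leave $f(x)$ unchanged where $f(x)\ge0$, and elsewhere put

$$(\Phi_tf)(x)=f(x)\exp\Big(-t\int\frac{(f(x+y)-1)\vee0}{\|y\|^{n+\alpha}}\,dy\Big).$$

The integrand does not change during the evolution, and the semigroup and Fubini properties follow from this. All other requirements of Definition 4 except (M2) hold too. This evolution fixes every image $f\le1$ and yet raises some values of other images, so it is not in the list.

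## 6 Separable Layers

We now start from a single filter instead of a scale-space. Let $I$ be a mean on the real line, and let

$$(Tf)(x)=I_y\,f(x+y).$$

We write $T_1$ and $T_2$ for the action of $T$ along the two coordinates of a planar image.

**Theorem 2 (Nonlinear Herschel–Maxwell Theorem).** *The following are equivalent.*

1. *$T_1T_2$ commutes with some rotation whose angle is not a multiple of $\pi/2$.*
2. *$T_1T_2$ commutes with all Euclidean motions.*
3. *$T=\Phi_1$ for a one-dimensional relabelled diffusion or two-sided morphology with $\alpha=2$.*

*Proof.* Assume 3. The Gaussian kernel factorizes over the coordinates, and the quadratic kernel is a sum over the coordinates. Using the splitting of grey values from Proposition 1, we see that $T_1T_2$ is the corresponding planar operator. This gives 2, and 2 implies 1.

Assume 1. On bounded uniformly continuous functions of three variables, consider

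$$I^3F=I_xI_yI_zF(x,y,z).$$

This functional satisfies (M3). Indeed, if $F_k\to F$ boundedly and locally uniformly, then (M3) shows that $I_zF_k\to I_zF$ along every convergent sequence of base points, hence locally uniformly, and we can iterate.

The rotations that leave $I^3$ invariant therefore form a closed subgroup $G$ of $SO(3)$. By assumption, $G$ contains the given rotation in the $(x,y)$-plane and in the $(y,z)$-plane. These have perpendicular axes and the same order, which is not $1$, $2$ or $4$.

The proper closed subgroups of $SO(3)$ are the subgroups of a copy of $O(2)$ and the three polyhedral groups. In the former, all rotations of order greater than $2$ share one axis. In the latter, the remaining orders are $3$ and $5$. Distinct axes of order $3$ meet at angles with cosine $\pm1/3$ or $\pm\sqrt5/3$, and those of order $5$ at angles with cosine $\pm1/\sqrt5$. None of these are perpendicular, so $G=SO(3)$.

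Restricting to functions independent of $z$, we find that $I_xI_y$ is $O(2)$-invariant. In particular, $I$ is reflection invariant and has the Fubini property. Rotating $(\sqrt t,\sqrt s)$ onto the first axis gives

$$I_xI_y\,f(\sqrt t\,x+\sqrt s\,y)=I_x\,f(\sqrt{t+s}\,x).$$

So $(\Phi_tf)(x)=I_yf(x+\sqrt t\,y)$ is a monotone scale-space with $\alpha=2$ and $\Phi_1=T$. Theorem 1 gives 3. ∎

The same conclusion holds for a composition of $n\ge2$ possibly different filters of this kind, one along each axis of $\mathbb R^n$, that commutes with all rotations. Images of one variable show that the filters coincide, and images of two variables reduce the problem to Theorem 2.

**Corollary 1 (The Gaussian without Linearity).** *Let $T$ satisfy condition 1 of Theorem 2.*

a) *If $If<Ig$ whenever $f\le g$ and $f\ne g$, then $T$ is Gaussian convolution after a relabelling of the grey values.*

b) *If $T$ commutes with grey shifts and with $f\mapsto-f$, then $T$ is a Gaussian convolution or the identity.*

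*Proof.* For a), on images with given bounds, a two-sided morphology ignores all values outside a fixed ball. So it is not strictly monotone.

For b), use Remark 1. Negation exchanges dilation with erosion, and it exchanges the logarithmic parameters $\lambda$ and $-\lambda$. ∎

## 7 Conclusion

For monotone scale-spaces, the search for quasilinear PDEs proposed in [1] has a complete answer. A superposition principle alone forces equation (1a) or (1b), and so does Fubini's theorem alone. If a layer is to be both separable and rotation equivariant, only the quadratic members remain.

The list also shows what the semifield framework leaves out, namely morphologies with a finite threshold and flat morphologies with a level-dependent speed. The simplest separable example is

$$\partial_tf=-\tfrac12\operatorname{sign}(f)\,\|\nabla f\|^2.$$

It costs one dilation and one erosion, and its superposition law is $\operatorname{median}(u,v,0)$.

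### Further Research

Our proofs use the total order of the grey values. They do not cover signed kernels, such as linear diffusion with $\alpha>2$, or evolutions that couple several channels. We have not tested whether trainable thresholds improve the accuracy of a PDE-CNN.

## References

1. G. Bellaard, S. Sakata, B. M. N. Smets, R. Duits. PDE-CNNs: Axiomatic derivations and applications. arXiv:2403.15182.
2. B. M. N. Smets, J. Portegies, E. J. Bekkers, R. Duits. PDE-based group equivariant convolutional neural networks. *J. Math. Imaging Vis.* 65 (2023).
3. E. J. Pauwels, L. J. Van Gool, P. Fiddelaers, T. Moons. An extended class of scale-invariant and recursive scale space filters. *IEEE Trans. Pattern Anal. Mach. Intell.* 17 (1995).
4. R. Duits, L. Florack, J. de Graaf, B. ter Haar Romeny. On the axioms of scale space theory. *J. Math. Imaging Vis.* 20 (2004).
5. J. Weickert, S. Ishikawa, A. Imiya. Linear scale-space has first been proposed in Japan. *J. Math. Imaging Vis.* 10 (1999).
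6. M. Kac. On a characterization of the normal distribution. *Amer. J. Math.* 61 (1939).
7. L. Florack. Non-linear scale-spaces isomorphic to the linear case with applications to scalar, vector and multispectral images. *J. Math. Imaging Vis.* 15 (2001).
8. R. van den Boomgaard, L. Dorst. The morphological equivalent of Gaussian scale-space. In *Gaussian Scale-Space Theory*, Kluwer (1997).
9. V. N. Kolokoltsov, V. P. Maslov. *Idempotent Analysis and Its Applications*. Kluwer (1997).
10. H. J. A. M. Heijmans, R. Keshet. Inf-semilattice approach to self-dual morphology. *J. Math. Imaging Vis.* 17 (2002).
11. P. Maragos. Algebraic and PDE approaches for lattice scale-spaces with global constraints. *Int. J. Comput. Vis.* 52 (2003).
12. P. Maragos, C. Vachier. A PDE formulation for viscous morphological operators with extensions to intensity-adaptive operators. *Proc. ICIP* (2008).
13. L. Alvarez, F. Guichard, P.-L. Lions, J.-M. Morel. Axioms and fundamental equations of image processing. *Arch. Ration. Mech. Anal.* 123 (1993).
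14. S. E. Jones, W. F. Ames. Nonlinear superposition. *J. Math. Anal. Appl.* 17 (1967).
15. J. Aczél. On mean values. *Bull. Amer. Math. Soc.* 54 (1948).
16. J. Aczél, Gy. Maksa. Solution of the rectangular $m\times n$ generalized bisymmetry equation and of the problem of consistent aggregation. *J. Math. Anal. Appl.* 203 (1996).
17. P. Burai, G. Kiss, P. Szokol. Characterization of quasi-arithmetic means without regularity condition. arXiv:2107.07391.
18. G. Kiss, K. Okamura. On regularity-free characterization of bisymmetric means. arXiv:2611.23300.
19. J. Fodor, J.-L. Marichal. On nonstrict means. *Aequationes Math.* 54 (1997).
20. M. Kupper, W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2 (2009).
21. X. Mu, L. Pomatto, P. Strack, O. Tamuz. Monotone additive statistics. arXiv:2102.00618.
22. A. P. Kirman, D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *J. Econ. Theory* 5 (1972).
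23. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press (1999).
24. M. Nagumo. Über eine Klasse der Mittelwerte. *Jpn. J. Math.* 7 (1930).
25. Y. Giga. *Surface Evolution Equations: A Level Set Approach*. Birkhäuser (2006).
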